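# Stable Joint Sampling of a Union of Subspaces at the Minimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal from a union of subspaces can be determined from $t$ samples, where $t$ is the largest dimension of a sum of two of the subspaces, and from no fewer. At this rate, however, the sampling may be very poorly conditioned. We ask whether stability can be restored, with no additional samples, by measuring several channels jointly. We show that it can, for every finite union in a Hilbert space and with no independence assumption on the subspaces. If the pairwise sums form $M$ subspaces at mutual distance at least $\Delta$, then sufficiently many channels can be sampled at exactly $t$ samples per channel with a stability ratio polynomial in $t$, $\log M$ and $1/\Delta$. Separate sampling can require a ratio of order $M$. We also prove that each of the three parameters must enter polynomially, however many channels are used. The construction combines a representation of the unitary group with an idea from catalytic computation. Two of the lower bounds are topological.

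## I. Introduction

A sampling theorem usually specifies two quantities: how many samples determine a signal, and how strongly errors in the samples are amplified. For a signal in a known subspace there is no conflict between them, since an orthonormal basis is optimal in both respects.

The situation changes when the signal lies in one of several subspaces. Lu and Do [2] identified the minimal number of samples for such a union. Blumensath and Davies [3] showed that random sampling is stable once this number is increased by a constant factor and a term logarithmic in the size of the union. Eldar and Mishali [1] treated structured unions, whose members are sums of $k$ out of $m$ given subspaces. For several channels with a common support, they also proposed that each sample involve all the channels, and showed that this can improve worst-case guarantees.

These stability results rely on oversampling. With many channels a Gaussian sampler needs only a factor $1+\epsilon$, but its guarantee deteriorates as $\epsilon^{-2}$. At the minimal rate, a union bound gives only a power of the number of subspaces.

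The published results we know of at this rate concern coordinate subspaces. Gaussian matrices of fixed aspect ratio have exponentially ill-conditioned square submatrices [4]. The two-channel construction of [5] has condition number $O(m^{m-t+5.5})$ on sets of $t$ out of $m$ coordinates. For $t=2$, equi-isoclinic subspaces give a bound independent of $m$ [6]. These constructions choose the image of each coordinate freely, which is impossible when the subspaces are linearly dependent.

In this paper we ask how stable joint sampling of an arbitrary finite union can be at exactly the minimal rate. Our main contribution is a bound that is polylogarithmic in the number of subspaces, provided they are separated. We then show that the bound has the correct form, up to its exponent. These are existence results: the number of channels is extremely large, and we make no claim about efficient decoding.

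Two ingredients come from earlier work. We start from a Pieri map, whose singular values follow from classical Casimir formulas. Such maps have been used to build spaces of matrices of constant rank [7], and a related calculation for the symmetric group gives exact block isometry constants in [8]. We then adapt Potechin's method for computing many copies of an arbitrary function at low cost per copy [9], which belongs to the theory of catalytic computation [10].

Section II states the problem and the results. Section III constructs a slightly redundant sampler. Section IV shows how to perform operations that depend on the unknown subspace, and Section V uses them to remove the redundancy. Lower bounds are proved in Section VI.

For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\dagger$ the pseudoinverse. The orthogonal projection onto $W$ is $P_W$, with entries $P_W(i,j)$. The letters $C,c$ denote positive absolute constants whose values may change.

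## II. Joint Sampling of a Union

### A. Signal Model

Let $\mathcal A_1,\dots,\mathcal A_m$ be finite-dimensional subspaces of a real Hilbert space $\mathcal H$, with $m\ge 2k$. They may be coherent or linearly dependent. We observe $d$ channels $x=(x_1,\dots,x_d)$, all lying in the same unknown sum of $k$ of the $\mathcal A_j$.

Let $\mathcal W$ be the set of sums of $2k$ of the $\mathcal A_j$. The differences of two signals are exactly the vectors in $W^d$ with $W\in\mathcal W$. A linear sampling operator $D$ is therefore stable in the sense of [1], [2] if, for some $\alpha>0$,
$$
\alpha\|x\|^2\le\|Dx\|^2\le\beta\|x\|^2,\qquad x\in W^d,\quad W\in\mathcal W. \tag{1}
$$
For an unstructured finite union, take $\mathcal W$ to be the set of pairwise sums. In either case put
$$
t=\max_{W\in\mathcal W}\dim W,\qquad M=|\mathcal W|,\qquad \Delta=\min_{W\ne W'}\|P_W-P_{W'}\|,
$$
with $\Delta=1$ if $M=1$. We call $\Delta$ the separation. Condition (1) requires at least $td$ samples.

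**Definition 1.** The minimal-rate stability ratio $\kappa_d(\mathcal W)$ is the infimum of $\beta/\alpha$ over all $D:\mathcal H^d\to\mathbb R^{td}$ satisfying (1).

### B. Main Results

**Theorem 1.** For every finite family $\mathcal W$ with $1\le t<\infty$ there is a number of channels $d$ such that
$$
\kappa_d(\mathcal W)\le C\left(\frac{t+\log M}{\Delta}\right)^{C}. \tag{2}
$$

By taking direct sums, the same bound holds for all multiples of $d$. For a structured union, $\log M\le 2k\log m$. The next theorem shows that each parameter in (2) is needed.

**Theorem 2.** In the following structured unions the $\mathcal A_j$ are lines, and the bounds hold for every $d$.

1. For $4k$ orthogonal lines, $t=2k$, $\log M\le 2t$, $\Delta=1$, and $\kappa_d\ge t$.
2. Let $k=1$ and let $R\ge2$ be an integer. For the lines spanned by the integer vectors in $[-R,R]^6$, we have $t=2$, $\log M\le C\log R$, $\Delta\ge cR^{-8}$, and $\kappa_d\ge R^2/36$.
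3. Let $k=1$. For every large $m$ there are $m$ lines with $t=2$, $\Delta\ge1/2$, and $\kappa_d\ge c\log m/\log\log m$.

Part 3 contrasts with the constant bound for orthogonal lines in [6]. Linear dependence thus has a cost, even among well-separated subspaces.

### C. Advantage of Joint Sampling

The lines in part 3 are spanned by unit vectors $a_j$ with $|\langle a_i,a_j\rangle|\le0.1$ for $i\ne j$. Suppose that the channels are sampled separately at the minimal rate. Each then receives exactly two samples. In a given channel, two of the $m$ image lines in $\mathbb R^2$ meet at an angle of at most $\pi/m$. Hence some vector $a_i-\gamma a_j$, whose norm is at least $1/2$, has samples of norm at most $\sqrt\beta\,\pi/m$.

The best ratios for this union therefore compare as follows.

| Two samples per channel | Lower bound | Upper bound |
|---|---|---|
| Separate sampling | $(m/2\pi)^2$ | |
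| Joint sampling, best $d$ | $c\log m/\log\log m$ | $C(\log m)^C$ |

## III. Sampling Slightly Above the Minimal Rate

In this section and the next, $W$ is a $t$-dimensional subspace of $\mathbb C^N$, with $1\le t<N$.

### A. A Universal Sampler

The following sampler has redundancy of order $1/s$ and smallest singular value of order $1/\sqrt s$. The gap between these two orders will let us remove the redundancy.

**Proposition 1.** Let $s\ge N$ be a perfect square. For arbitrarily large $h$ there is a matrix
$$
B:\mathbb C^N\otimes\mathbb C^h\to\mathbb C^{th+g},\qquad g=\frac{th(N-t)}{s+t},\qquad \|B\|\le1,
$$
with the following properties for every $W$, where $B_W=B(P_W\otimes I)$.

1. $B$ is injective on $W\otimes\mathbb C^h$, and $\|B_W^\dagger\|^2\le2s$.
2. $\|B_W^\dagger\|_F^2\le4N^3\sqrt s\,h$.
3. The $(i,j)$th $h\times h$ block of $B_W^\dagger B$ has trace $hP_W(i,j)$.

*Proof.* We use the following standard facts [11]. Let $E_{ij}$ denote the action of the matrix units in an irreducible unitary representation of $U(N)$ with highest weight $\nu$. Its tensor product with $\mathbb C^N$ is the sum of the representations with dominant weights $\nu+e_j$. On the $j$th summand, the Hermitian operator
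$$
K=\sum_{i,i'}e_ie_{i'}^T\otimes E_{i'i}
$$
acts as the scalar $\nu_j-j+1$.

The representation $\mathcal E_s$ with highest weight $(s^t,0^{N-t})$ is spanned by the products of $s$ maximal minors of an $N\times t$ matrix of indeterminates. Its dimension is
$$
h_s=\prod_{i\le t<j\le N}\frac{s+j-i}{j-i}. \tag{3}
$$

Identify $\mathbb C^h$ with $\mathcal E_s$. The eigenvalues of $K$ are $s$ and $-t$, so $(K+tI)/(s+t)$ is an orthogonal projection. Since $\operatorname{Tr}K=sth$, its rank is $th+g$. Write it as $B^*B$, where $B$ has orthonormal rows. This projection commutes with $U(N)$, so we may assume that $W$ is spanned by $e_1,\dots,e_t$.

The compression of $K$ to $W\otimes\mathcal E_s$ is the corresponding operator for $U(t)$. Every $U(t)$ component of $\mathcal E_s$ is polynomial, and so has a highest weight $\nu$ with $\nu_t\ge0$. On such a component, the squared singular values of $B|_{W\otimes\mathcal E_s}$ are at least
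$$
\frac{\nu_t+1}{s+t}.
$$
This proves 1).

Multiplication by the $j$th power of the minor on rows $1,\dots,t$ embeds $\mathcal E_{s-j}$ in $\mathcal E_s$, and adds $j$ to every entry of each $U(t)$ highest weight. By (3), the components with $\nu_t<j$ therefore have total dimension at most $h_s-h_{s-j}\le hN^2j/s$. Choosing $j=\sqrt s$ gives
$$
\|B_W^\dagger\|_F^2\le(s+t)\,t\left(\frac{hN^2j}{s}+\frac hj\right)\le4N^3\sqrt s\,h.
$$

For 3), let $Z$ be the $N\times N$ matrix of block traces of $B_W^\dagger B$, divided by $h$. Since $B_W^\dagger B$ is a projection onto $W\otimes\mathbb C^h$, we have $P_WZ=Z$ and $ZP_W=P_W$. This projection commutes with the action of the unitary $2P_W-I$ on $\mathbb C^N\otimes\mathcal E_s$. Hence $Z$ commutes with $P_W$, and $Z=P_W$.

Direct sums of copies of $B$ give arbitrarily large $h$. ∎

### B. Access to the Unknown Subspace

Property 3) says that $B_W^\dagger B$ equals $P_W$ on average over the channels. A random compression turns this average into an operator estimate, on many more channels than there are redundant samples.

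Fix an integer $q\ge1$, assume $s\ge100N^3q$, and set
$$
a=100g,\qquad w=Nqa,\qquad \mu=\sqrt{a/h}.
$$
Then $w/h\le100N^3q/s\le1$ and $s^{-1/2}\le\mu\le1$. Let $Q_W$ be the projection onto the orthogonal complement of the range of $B_W$. It has rank $g$.

**Proposition 2.** Let $\mathcal W$ be finite and $h$ sufficiently large. There are matrices $\Phi=I_N\otimes\Phi_0$, with $\Phi_0\in\mathbb C^{h\times w}$, and $U\in\mathbb C^{(th+g)\times a}$, such that $\|\Phi\|\le3$, $\|U\|\le3\sqrt N$, and every $W\in\mathcal W$ satisfies
$$
\|\Phi^*B_W^\dagger B\Phi-P_W\otimes I\|\le\eta,\qquad \|\Phi^*B_W^\dagger U\|\le\eta,\qquad \eta=CN^4qs^{-1/4}, \tag{4}
$$
$$
\|Q_WB\Phi\|\le3N\sqrt q\,\mu. \tag{5}
$$
In addition, $Q_WU$ has rank $g$, with nonzero singular values in $[\mu/2,2\mu]$.

*Proof.* Give $\Phi_0$ and $U$ independent complex Gaussian entries of variance $1/h$. We use two estimates for a standard Gaussian matrix $G$ [12].

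First, if $G$ has $w$ columns and $Z$ is fixed, the Hanson–Wright inequality and a net of the unit sphere give
$$
\|G^*ZG-(\operatorname{Tr}Z)I\|\le C\big(\sqrt w\,\|Z\|_F+w\|Z\|\big) \tag{6}
$$
with probability at least $1-Ce^{-w}$. Stacking two independent matrices gives the same bound on $\|G^*ZG'\|$ when $G'$ has at most $w$ columns. Second, if $G$ has dimensions $n_1\ge n_2$, its singular values lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$ with probability at least $1-2e^{-cu^2}$.

Apply (6) to each block of $B_W^\dagger B$ and of $B_W^\dagger$. By Proposition 1, both errors in (4) are at most
$$
CN\left(\sqrt{w/h}\;N^{3/2}s^{1/4}+(w/h)\sqrt s\right)\le CN^4qs^{-1/4}.
$$

Each of the $N$ column blocks of $Q_WB$ is a contraction of rank at most $g$. Its product with $\Phi_0$ has norm at most $3\sqrt{w/h}$, which gives (5). In an orthonormal basis of the range of $Q_W$, the matrix $Q_WU$ is Gaussian of size $g\times100g$. The second estimate gives its singular values, and also the norms of $\Phi$ and $U$.

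There are finitely many events, each of probability tending to one as $h\to\infty$. ∎

## IV. Operations That Depend on the Subspace

We will need to apply a unitary matrix $F_W$ that depends arbitrarily on $W$, using only linear functions of $P_W$. The key is to apply it to many vectors at once. The number of operations per vector is then independent of the size of $F_W$ and of the number of subspaces.

**Proposition 3.** There is an integer $q\le C(N/\Delta)^C$, depending only on $N$ and $\Delta$, with the following property. Let $\mathcal W$ have separation at least $\Delta$, and let $F_W$, $W\in\mathcal W$, be unitary matrices of any common order $a$. Then there are a finite set $\Omega$ and matrices $L_{ij}$ on $(\mathbb C^a\otimes\mathbb C^\Omega)^q$, with $\|L_{ij}\|\le q$, such that for all $W\in\mathcal W$ the matrix
$$
L_W=\sum_{i,j=1}^N P_W(i,j)L_{ij}
$$
is invertible and satisfies
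$$
\|L_W^{-1}\|\le q,\qquad \big\|(L_W^{-1})_{q1}-F_W\otimes I\big\|\le0.01. \tag{7}
$$
Here the subscript denotes the bottom-left block.

*Proof.* Part I writes $F_W\otimes I$ approximately as a commutator, following the idea of [9]. Part II expresses this commutator in terms of $P_W$, and Part III converts it into a linear system.

*Part I: A commutator.* Partition $U(a)$ into finitely many Borel sets $O_i$ of diameter at most $0.001$, and choose a representative of each. Let $m_i$ and $m^W_{ij}$ be the Haar measures of $O_i$ and $F_WO_i\cap O_j$. Then
$$
\sum_jm^W_{ij}=m_i,\qquad \sum_im^W_{ij}=m_j.
$$
This finite homogeneous system has integer coefficients, so it has a nonnegative integer solution with the same support.

Using that solution, form an alphabet $\Sigma$ with $m_i$ letters labelled by the $i$th representative. Denote the label of $\sigma$ by $G_\sigma$. Sending $m^W_{ij}$ letters of type $i$ to type $j$ defines a permutation $\psi_W$ of $\Sigma$ with
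$$
\|G_{\psi_W(\sigma)}G_\sigma^*-F_W\|\le0.002. \tag{8}
$$

Let $\zeta(W)\in[0,1]^J$, where $J=2N^2$, list the numbers $(1+\operatorname{Re}P_W(i,j))/2$ and $(1+\operatorname{Im}P_W(i,j))/2$. Put $r=\lceil3N/\Delta\rceil$ and $p=1000J$. For distinct subspaces, some coordinate of $\zeta$ differs by at least $1/r$. Thus for each $\theta\in\{0,1/p,\dots,(p-1)/p\}$, the addresses
$$
v_\theta(W)=\big(\lfloor r\zeta_j(W)+\theta\rfloor\big)_{j\le J}\in\{0,\dots,r\}^J
$$
are distinct.

Let $\Omega$ be the set of all tables $\omega:\mathbb Z_{r+1}^J\to\Sigma$. We define three kinds of unitaries on $\mathbb C^a\otimes\mathbb C^\Omega$, none of which depends on the active subspace:

- $T_j$ translates a table one step in direction $j$. We write $T^v=\prod_jT_j^{v_j}$.
- $\Psi_\theta$ applies $\psi_{W}$ to the letter at address $v_\theta(W)$, simultaneously for all $W\in\mathcal W$.
- $\Gamma(u\otimes e_\omega)=G_{\omega(0)}u\otimes e_\omega$.

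For $v=v_\theta(W)$, the permutation $\Pi=T^{-v}\Psi_\theta T^v$ satisfies $(\Pi\omega)(0)=\psi_W(\omega(0))$. Consequently,
$$
\Gamma\Pi\Gamma^*\Pi^*=\Gamma\,T^{-v}\Psi_\theta T^v\,\Gamma^*\,T^{-v}\Psi_\theta^*T^v \tag{9}
$$
is block diagonal, with blocks of the form $G_{\psi_W(\sigma)}G_\sigma^*$. By (8), it is within $0.002$ of $F_W\otimes I$.

*Part II: Computing the address.* Put $\ell=4000Jr^2p^2$. Replace each of the $4J$ factors $T_j^{\pm v_j}$ in (9) by the Bernstein polynomial
$$
\sum_{i=0}^{\ell}\binom{\ell}{i}\zeta_j^i(1-\zeta_j)^{\ell-i}\,T_j^{\pm\lfloor ri/\ell+\theta\rfloor}, \tag{10}
$$
and call the product $H_\theta(W)$. It is a contraction, since (10) is an average of unitaries.

Call $\theta$ good for $W$ if every $r\zeta_j(W)+\theta$ is at distance at least $1/(2p)$ from the integers. At most $J$ values of $\theta$ are not good. For a good value, Chebyshev's inequality shows that the terms of (10) with an incorrect exponent have total weight at most $r^2p^2/\ell$. Hence $H_\theta(W)$ is within $8Jr^2p^2/\ell=0.002$ of (9). Averaging over $\theta$,
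$$
\Big\|\frac1p\sum_\theta H_\theta(W)-F_W\otimes I\Big\|\le0.004+\frac{2J}{p}<0.01. \tag{11}
$$

*Part III: A linear system.* To apply (10) to a vector, first apply its $\ell+1$ unitaries. Then repeatedly replace neighbouring results $u,u'$ by $(1-\zeta_j)u+\zeta_ju'$, until one vector remains. This is de Casteljau's algorithm.

The average in (11) is therefore computed by a sequence $\xi_1,\dots,\xi_q$, with input $\xi_1$, output $\xi_q$, and $q\le CpJ\ell^2$. Each step applies a fixed unitary to an earlier vector, or forms a convex combination of earlier vectors. Write these steps as $L_W\xi=(u,0,\dots,0)$, where $u$ is the input.

The matrix $L_W$ is block lower triangular with identity diagonal. In each row, the norms of the off-diagonal blocks sum to at most one. By induction, every block of $L_W^{-1}$ is a contraction. Together with (11), this proves (7).

Finally, $1=\operatorname{Tr}P_W/t$. Thus each of the weights $1$, $1/p$, $\zeta_j$ and $1-\zeta_j$ is a linear form in the entries of $P_W$, with coefficients of modulus at most one. This gives the matrices $L_{ij}$ and the bound on their norms. ∎

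## V. Sampling at the Minimal Rate

We now prove Theorem 1. The sampler $B$ leaves $g$ output directions unused, and these directions depend on $W$. We add auxiliary unknowns that Proposition 3 steers into the unused directions. The resulting system is square and well conditioned. Eliminating the auxiliary unknowns then removes exactly the redundant samples.

*Proof of Theorem 1.*

*Part I: Reduction to $\mathbb C^N$.* There is a linear map from the span of $\mathcal W$ to $\mathbb R^{N_0}$, with $N_0\le C(t+\log M)$, whose singular values on every $W+W'$ lie in $[1/2,3/2]$. This follows from the Gaussian singular value estimate and a union bound, as in [3].

The quantity $\|P_W-P_{W'}\|$ is the largest distance from a unit vector of either subspace to the other. The images therefore have separation at least $\Delta/3$. Using $t$ new coordinates, extend each image $W$ to $W\oplus\mathbb R^{t-\dim W}$. This does not decrease the separation.

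Now complexify. A complex sampler with $t$ samples per channel is a real sampler with the same rate and twice as many channels. After renaming the separation, it suffices to obtain a ratio $C(N/\Delta)^C$ for $t$-dimensional subspaces of $\mathbb C^N$, where $N=N_0+t$.

*Part II: Construction.* We make our choices in the following order.

1. Take $q$ from Proposition 3, and put $\lambda=20(Nq)^{3/2}$.
2. Choose a perfect square $s\ge100N^3q$, with $s\le C(N/\Delta)^C$, for which
$$
Nq(\sqrt N+\lambda)\eta\le\frac1{200q^2}. \tag{12}
$$
3. Take $B,\Phi,U$ from Propositions 1 and 2.
4. Regard $\mathbb C^g$ as a coordinate subspace of $\mathbb C^a$. Choose a unitary $F_W$ mapping it onto $(\ker Q_WU)^\perp$. Then
$$
\|Q_WUF_Wz\|\ge\tfrac12\mu\|z\|,\qquad z\in\mathbb C^g. \tag{13}
$$
5. Take $\Omega$ and $L_{ij}$ from Proposition 3 for these $F_W$.

These choices are not circular, because $q$ does not depend on $a$. From now on $B,\Phi,U,Q_W,F_W$ are tensored with the identity on $\mathbb C^\Omega$. This preserves (4), (5), (13) and the bounds on their spectral norms. Set $d=h|\Omega|$.

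Define
$$
X\xi=\sum_{j=1}^Ne_j\otimes e_j\otimes\xi,\qquad Y(e_i\otimes e_j\otimes\xi)=L_{ij}\xi.
$$
Then $Y(P_W\otimes I)X=L_W$, $\|X\|=\sqrt N$ and $\|Y\|\le Nq$. Since $w=Nqa$, the map $X$ takes values in the domain of $\Phi$.

For $x\in\mathbb C^N\otimes\mathbb C^d$, $\xi\in(\mathbb C^a\otimes\mathbb C^\Omega)^q$ and $z\in\mathbb C^g\otimes\mathbb C^\Omega$, define $y=(y_1,y_2)$ by
$$
\begin{aligned}
y_1&=Bx-B\Phi X\xi+\lambda U\xi_q,\\
y_2&=Y\Phi^*x-(z,0,\dots,0).
\end{aligned} \tag{14}
$$
This linear map does not depend on the active subspace.

*Part III: Stability of (14).* Suppose $x\in W\otimes\mathbb C^d$. Write $\rho$ for any quantity bounded by $C(N/\Delta)^C\|y\|$.

Applying $B_W^\dagger$ to the first equation gives
$$
x=B_W^\dagger\big(y_1+B\Phi X\xi-\lambda U\xi_q\big). \tag{15}
$$
Substituting into the second, and using (4) and (12),
$$
L_W\xi=(z,0,\dots,0)-E\xi+y_2-Y\Phi^*B_W^\dagger y_1,\qquad \|E\|\le\frac1{200q^2}.
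$$
It follows from (7) that
$$
\|\xi\|\le2q\|z\|+\rho,\qquad \|\xi_q-F_Wz\|\le0.02\|z\|+\rho. \tag{16}
$$

Next apply $Q_W$ to the first equation of (14). The term $Bx$ vanishes. By (5), (13), (16) and $\|Q_WU\|\le2\mu$,
$$
\begin{aligned}
\|y_1\|&\ge\lambda\|Q_WU\xi_q\|-\|Q_WB\Phi X\xi\|\\
&\ge\big(0.46\lambda-6(Nq)^{3/2}\big)\mu\|z\|-\rho\\
&\ge\mu\|z\|-\rho.
\end{aligned}
$$
Since $\mu\ge s^{-1/2}$, we obtain $\|z\|\le\rho$. Equations (16) and (15) now give
$$
\|x\|+\|\xi\|+\|z\|\le C(N/\Delta)^C\|y\|. \tag{17}
$$

*Part IV: Elimination.* Let $\mathcal R$ be the range of (14) when $x=0$. By (17), its dimension is $(qa+g)|\Omega|$. The vector $y$ has $(th+g+qa)|\Omega|$ entries, so
$$
\dim\mathcal R^\perp=th|\Omega|=td.
$$
Let $Dx$ be the projection of $(Bx,Y\Phi^*x)$ onto $\mathcal R^\perp$, written in an orthonormal basis. Then $D$ produces exactly $td$ samples, and $\|D\|\le1+3Nq$. For $x\in W\otimes\mathbb C^d$, (17) gives
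$$
\|Dx\|=\min_{\xi,z}\|y\|\ge c(\Delta/N)^C\|x\|,
$$
which proves the theorem. ∎

## VI. Limits of Joint Sampling

### A. A Topological Obstruction

No minimal-rate sampler is injective on all planes. The next proposition shows that the obstruction affects a fraction of the singular values that does not decrease with $d$.

**Proposition 4.** Let $D:(\mathbb R^6)^d\to\mathbb R^{2d}$ satisfy $\|D\|\le1$, and let $0<\epsilon\le1$. For some plane $W\subset\mathbb R^6$, the restriction of $D$ to $W^d$ has at least $c\epsilon^{12}d$ singular values not exceeding $\epsilon$.

*Proof.* Let $W$ range over the complex lines of $\mathbb C^3=\mathbb R^6$. We use two facts from [13]. The real bundle with fibres $W^d$ over $\mathbb{CP}^2$ has first Pontryagin number $d$. For a bundle given by a smooth orthogonal projection $P$, this number is a fixed multiple of
$$
\int\operatorname{Tr}\big((P\,\mathrm dP\wedge\mathrm dP)^2\big). \tag{18}
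$$

Write $T=D|_{W^d}$, and suppose that each such $T$ has at most $\nu$ singular values not exceeding $\epsilon$. Fix a smooth compactly supported function $\chi$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. The map
$$
x\longmapsto\big(\chi(T^*T/\epsilon^2)x,\;Tx\big)\in(\mathbb R^6)^d\oplus\mathbb R^{2d}
$$
has smallest singular value at least $\epsilon/\sqrt2$ on $W^d$. Its ranges therefore form an isomorphic bundle. Let $P$ be the projection onto them.

By Fourier inversion, $Z\mapsto\chi(Z)$ is Lipschitz on symmetric matrices, with a constant independent of their size. In a smooth local orthonormal frame of $W$, the displayed map thus has derivative at most $C\epsilon^{-2}$. Hence $\|\mathrm dP\|\le C\epsilon^{-3}$.

Each fibre shares a subspace of dimension at least $2d-\nu$ with $0\oplus\mathbb R^{2d}$. So $P$ differs from a fixed projection by a matrix of rank at most $2\nu$. Its difference quotients, and therefore its directional derivatives, have rank at most $4\nu$. Bounding (18) gives $d\le C\nu\epsilon^{-12}$. ∎

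### B. Proof of Theorem 2

Let $D$ be a minimal-rate sampler satisfying (1), and put $\kappa=\beta/\alpha$.

*Part 1.* Write $D=[D_1,\dots,D_m]$, with $d$ columns in each block. Let $P$ project onto the orthogonal complement of the range of the first $t-1$ blocks. It has rank $d$. By (1), $\|PD_j\|_F^2\ge\alpha d$ for $j\ge t$. Therefore
$$
t\alpha d\le\|P[D_t,\dots,D_{2t-1}]\|_F^2\le\beta d.
$$

*Part 2.* The entries of each $P_W$ are rational, with denominator at most $(6R^2)^2$. Thus $\Delta\ge(6R^2)^{-4}$. Since $\mathbb R^6$ is the orthogonal sum of three members of $\mathcal W$, we have $\|D\|^2\le3\beta$.

By Proposition 4 with $\epsilon\to0$ and compactness, $D$ annihilates a unit vector $x\in W^d$ for some plane $W$. Multiply an orthonormal basis of $W$ by $R$ and round its entries. This gives $W'\in\mathcal W$ and $x'\in(W')^d$, the projection of $x$, with $\|x-x'\|^2\le3/R^2$ and $\|x'\|^2\ge1/4$. Hence
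$$
\alpha/4\le\|Dx'\|^2=\|D(x'-x)\|^2\le9\beta/R^2.
$$

*Part 3.* Draw $a_1,\dots,a_m$ independently and uniformly from the unit sphere of $\mathbb R^N$, where $N=\lceil600\log m\rceil$. With probability tending to one, all pairwise inner products have modulus at most $0.1$. Each $a_j$ is then at distance at least $1/2$ from the span of any two others, so $\Delta\ge1/2$.

Put $\ell=\lfloor c_1N\rfloor$. For small enough $c_1>0$, the polynomials of degree at most $2\ell$ in $(u,v)\in\mathbb R^{2N}$ form a space of dimension at most $m^{1/4}$. The sets on which they are positive have VC dimension at most this number.

The net theorem of [14] states that, for a class of VC dimension $b$, a sample of $C(b/\tau)\log(b/\tau)$ independent points meets every member of measure at least $\tau$ with high probability. We may therefore fix the $a_j$ so that the following also holds:

> Every such positivity set of measure at least $m^{-1/4}$ in the product of two spheres contains a pair $(a_{2j-1},a_{2j})$.

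This choice does not depend on $d$ or $D$.

For small enough $c_0>0$, every spherical cap $\{u:\langle u,e\rangle>c_0\}$ with $\|e\|=1$ has measure at least $m^{-1/4}$. The convex hull of the $a_j$ thus contains the ball of radius $c_0$. Write $D(u)=D(u\otimes\cdot)$, and scale $D$ so that $\beta=c_0^2/6$. Then $\|D(u)\|\le1/\sqrt6$ for all unit $u$. In particular, Proposition 4 applies in every six-dimensional subspace.

Consider
$$
G(u,v)=[D(u),D(v)]^T[D(u),D(v)],\qquad f(u,v)=\frac1d\operatorname{Tr}\big(I-G(u,v)\big)^\ell.
$$
The function $f$ is a polynomial of degree at most $2\ell$, and $0\preceq G\preceq I$ for unit $u,v$. At the sampled pairs, (1) gives $G\succeq0.9\alpha I$, so that
$$
f(a_{2j-1},a_{2j})\le2e^{-c\ell/\kappa}. \tag{19}
$$

Now put $\epsilon=(36\ell)^{-1/2}$. In any six-dimensional subspace, the planes within distance $\epsilon$ of the plane from Proposition 4 have measure at least $c\epsilon^8$. On each of them, $D$ has at least $c\epsilon^{12}d$ singular values not exceeding $3\epsilon$. If unit vectors $u,v$ span such a plane, then $G(u,v)$ has that many eigenvalues not exceeding $18\epsilon^2=1/(2\ell)$. Hence $f(u,v)>c\ell^{-6}$.

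The span of a random pair is distributed as a random plane inside a random six-dimensional subspace. Therefore $f>c\ell^{-6}$ on a set of measure at least $c\ell^{-4}$, which exceeds $m^{-1/4}$ for large $m$. This set contains a sampled pair. Comparing with (19) gives $\kappa\ge c\ell/\log\ell$. ∎

## VII. Conclusion

We have shown that joint measurement allows any finite union of subspaces to be sampled at exactly its minimal rate, with a stability ratio polynomial in $t$, $\log M$ and $1/\Delta$. The subspaces need no coordinate structure. Each of the three dependences is necessary for every number of channels, and the gain over separate sampling can be exponential.

Two quantitative questions remain open. The exponent in Theorem 1 is far larger than those in Theorem 2. In addition, the number of channels in our construction is impractical, mainly because $\Omega$ contains all possible tables. We do not know whether polynomially many channels suffice.
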